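# THE PRICE OF THE RESTART RULE IN FAST ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast ADMM with restart of Goldstein, O'Donoghue, Setzer and Baraniuk applies Nesterov's extrapolation for as long as a combined residual $c_k$ shrinks by a factor $\eta$ per iteration. Its authors proved that $c_k\to0$, without a rate, and recommended taking $\eta$ close to 1. We determine the worst-case rate and its dependence on $\eta$. For $0<\eta<1$, on convex problems with a KKT point and solvable subproblems, the iterates converge and the accepted iterations satisfy $c_k=O(R^2\min\{1,(1-\eta)^{-4}k^{-1}\})$, where $R$ is the initial distance to a solution. For $1/2\le\eta<1$ this bound is sharp up to an absolute constant. It is attained on linear programs, depending on $\eta$ and on the number of iterations, that plain ADMM solves exactly in two iterations. For $\eta=1$ we give a convex problem in nine variables on which the residual decreases at every iteration but the method does not converge.

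## 1. Introduction

We study the two-block convex program

$$\begin{array}{ll}\text{minimize}&H(u)+G(v)\\ \text{subject to}&Au+Bv=b,\end{array}\tag{1}$$

with $u\in R^{N_u}$, $v\in R^{N_v}$ and $b\in R^{N_b}$. Goldstein, O'Donoghue, Setzer and Baraniuk [1] combined the Alternating Direction Method of Multipliers (ADMM) for (1) with Nesterov's extrapolation [2]. To handle problems that are not strongly convex, they added a test. An iteration is accepted only if it reduces the combined residual by a factor $\eta<1$, and otherwise the method restarts. They proved that the residual tends to zero. Because restarts interrupt the acceleration, they advised a value of $\eta$ near 1 and used $\eta=0.999$.

This paper asks what a lenient test costs. One might expect it to cost nothing, since the residual must still fall at every accepted step. However, momentum can carry the iterates far from a solution while the residual falls. We show that the distance to a solution can grow by a factor of order $(1-\eta)^{-2}$, and no more. For $1/2\le\eta<1$, the worst-case value of the best residual in $N$ iterations is therefore of order

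$$R^2\min\Big\{1,\ \frac1{(1-\eta)^4N}\Big\},$$

against $R^2/N$ for plain ADMM. At $\eta=1$ convergence can fail altogether.

### 1.1. Structure of this Paper

Section 2 collects formulas for Nesterov's recursion. Section 3 proves the upper bound and the convergence of the iterates (Theorem 1). Section 4 proves the matching lower bound (Theorem 2), with one computation deferred to Appendix A. Section 5 treats $\eta=1$ (Theorem 3), and Section 6 discusses related methods.

### 1.2. Terminology and Notation

For a stepsize $\tau>0$, one ADMM iteration from $(v,\lambda)$ is

$$\begin{aligned}u^+&\in\operatorname{argmin}_u\ H(u)-\langle\lambda,Au\rangle+\tfrac\tau2\|b-Au-Bv\|^2,\\ v^+&\in\operatorname{argmin}_{v'}\ G(v')-\langle\lambda,Bv'\rangle+\tfrac\tau2\|b-Au^+-Bv'\|^2,\\ \lambda^+&=\lambda+\tau(b-Au^+-Bv^+).\end{aligned}\tag{2}$$

**Assumption 1.** *The functions $H$ and $G$ are closed, proper and convex, problem (1) has a KKT point, and the minima in (2) are attained for every $(v,\lambda)$.*

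We use the state $w=(\lambda,Bv)$ with the norm $\|w\|^2=\tau^{-1}\|\lambda\|^2+\tau\|Bv\|^2$, and write $Tw=(\lambda^+,Bv^+)$. By the optimality conditions for (2), the fixed points of $T$ are the states $(\lambda^\star,Bv^\star)$ of KKT points. We call them *solutions*.

A *linear program* will mean an instance of (1) in which $H$ is a maximum of finitely many affine functions and $G=0$. We write $x_+=\max\{x,0\}$ and regard $\mathbb C$ as the Euclidean plane.

### 1.3. Fast ADMM with Restart

Algorithm 1 below is Algorithm 8 of [1]. That listing overwrites $c_k$ at a restart, so we write $\bar c_k$ for the stored value and $c_k$ for the computed one. We initialize so that the first iteration is accepted. If $c_k=0$, then $w_k$ is a solution and the method stops.

**Algorithm 1** Fast ADMM with Restart

> **Require:** $w_0$, $\tau>0$, $\eta\in(0,1]$. Set $\hat w_1=w_0$, $\alpha_1=1$, $\bar c_0=\infty$.
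>
> **for** $k=1,2,3,\dots$ **do**
>
> 1. Compute $w_k=T\hat w_k$ and $c_k=\|w_k-\hat w_k\|^2$.
> 2. If $c_k<\eta\bar c_{k-1}$, *accept*: set $\bar c_k=c_k$, $\alpha_{k+1}=\frac{1+\sqrt{1+4\alpha_k^2}}2$ and $\hat w_{k+1}=w_k+\frac{\alpha_k-1}{\alpha_{k+1}}(w_k-w_{k-1})$.
> 3. Otherwise *reject*: set $\bar c_k=\bar c_{k-1}/\eta$, $\alpha_{k+1}=1$ and $\hat w_{k+1}=w_{k-1}$.

The combined residual controls the primal residual $r_k=b-Au_k-Bv_k$ and the dual residual $d_k=\tau A^TB(v_k-\hat v_k)$. Indeed, $\|r_k\|^2\le c_k/\tau$ and $\|d_k\|^2\le\tau\|A\|^2c_k$.

## 2. Nesterov Trajectories

Let $a_1=1$ and $a_{k+1}=(1+\sqrt{1+4a_k^2})/2$. Put $t_0=0$, $t_k=a_k^2$ and $\theta_k=(a_k-1)/a_{k+1}$. Then

$$t_k-t_{k-1}=a_k,\qquad k/2\le a_k\le k,\qquad 0\le\theta_k<1.$$

Numerically, $a_2=1.618\ldots$, $a_3=2.193\ldots$, $\theta_1=0$, $\theta_2=0.2817\ldots$ and $\theta_3=0.434\ldots$.

The *trajectory* from $x_0$ with *forces* $g_1,g_2,\dots$ is defined by

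$$\hat x_1=x_0,\qquad x_k=\hat x_k-g_k,\qquad \hat x_{k+1}=x_k+\theta_k(x_k-x_{k-1}).$$

Between restarts, Algorithm 1 follows a trajectory, and its residuals are the squared lengths of the forces.

**Lemma 1.** *Let $P_k=\sum_{j\le k}a_jt_{j-1}g_j$. Then*

$$x_k-x_{k-1}=-\Big(\frac1{t_{k-1}}-\frac1{t_k}\Big)P_k\qquad(k\ge2),\tag{3}$$

$$x_k=x_0-\sum_{j\le k}a_j\Big(1-\frac{t_{j-1}}{t_k}\Big)g_j\qquad(k\ge1).\tag{4}$$

*If $1\le k'<k''$ and $\langle h,g_k\rangle\ge0$ for $k'<k\le k''$, then the minimum of $\langle h,x_k\rangle$ over $k'\le k\le k''$ is attained at $k'$ or $k''$.*

*Proof.* We have $1/t_{k-1}-1/t_k=1/(a_kt_{k-1})$ and $\theta_k/(a_kt_{k-1})=1/(a_{k+1}t_k)$. Hence (3) follows by induction from $x_{k+1}-x_k=\theta_k(x_k-x_{k-1})-g_{k+1}$. Summing (3) gives (4).

In the last statement, $\langle h,P_k\rangle$ is nondecreasing. By (3), once $\langle h,x_k\rangle$ starts to decrease it keeps decreasing. □

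We call the last statement the *endpoint principle*.

## 3. Global Convergence Bounds for the Restarted Method

In this section Assumption 1 holds, $0<\eta<1$, and $w^\star$ is any solution.

### 3.1. Preliminary Results

The first lemma is essentially due to He and Yuan [3]. We include a proof because its first part is needed at extrapolated states.

**Lemma 2.** *The map $T$ is well defined and nonexpansive. If $w$ lies in the range of $T$, then*

$$\|Tw-w^\star\|^2\le\|w-w^\star\|^2-\|Tw-w\|^2.\tag{5}$$

*Proof.* By rescaling we may take $\tau=1$. Put $p=Au^+-b$ and $y=Bv$. The optimality conditions for (2) are $A^T(\lambda-p-y)\in\partial H(u^+)$ and $B^T\lambda^+\in\partial G(v^+)$.

Let $\delta$ denote the difference between two ADMM steps. Monotonicity of subdifferentials gives $\langle\delta\lambda-\delta p-\delta y,\delta p\rangle\ge0$ and $\langle\delta\lambda^+,\delta y^+\rangle\ge0$. Since $\lambda^++y^+=\lambda-p$,

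$$\|\delta\lambda^+\|^2+\|\delta y^+\|^2\le\|\delta\lambda-\delta p\|^2\le\|\delta\lambda\|^2+\|\delta y\|^2-\|\delta p+\delta y\|^2.$$

This proves the first claim.

If the second step starts at $w^\star$, then $\delta p+\delta y=(\lambda-\lambda^+)+(y-y^+)$. When $w$ is in the range of $T$, we may take $B^T\lambda\in\partial G(v)$. Thus $\langle\lambda-\lambda^+,y-y^+\rangle\ge0$, and (5) follows. □

An *epoch* is a maximal run of consecutive accepted iterations. An epoch of length $n\le\infty$ is a trajectory with $x_j=T\hat x_j$, and we call $x_0$ its starting point. If its first residual is $C$, then $\|g_j\|^2\le\eta^{j-1}C$.

Because the test is a strict inequality, two rejections can occur in a row. The method then returns to an iterate that it had rejected. The next lemma accounts for this.

**Lemma 3.** *After an epoch of finite length $n$ with first residual $C$, at most three iterations are rejected. The rejected iterates and the starting point of the next epoch are among $x_n$, $Tx_n$, $T\hat x_{n+1}$ and $T^2\hat x_{n+1}$. The first residual of the next epoch is at most $\eta^{(n-2)_+}C$.*

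*Proof.* Let $c=\|g_n\|^2\le\eta^{n-1}C$, and let $k$ be the first rejected iteration, so that $w_k=T\hat x_{n+1}$. Iteration $k+1$ starts from $x_n$. By nonexpansiveness $c_{k+1}\le c$, and this iteration is accepted unless equality holds.

If it is rejected, then iteration $k+2$ starts from $w_k$ and is accepted when $c_{k+2}<c/\eta$. For $n\ge2$ this gives the claimed bound. For $n=1$ we have $\hat x_2=x_1$, so nonexpansiveness gives $c_{k+2}\le C$.

If iteration $k+2$ is also rejected, then iteration $k+3$ starts from $Tx_n$. It is accepted because $c_{k+3}\le c<c/\eta^2$. □

**Lemma 4.** *For an epoch of length $n\le\infty$ with first residual $C$, let $\Delta=\sum_{j=3}^n\|x_j-x_{j-1}\|$. Then*

$$\Delta\le\sqrt C\,\sum_{l=1}^{n-2}(l+2)\eta^{l/2}.\tag{6}$$

*The iterates of the epoch, the rejected iterates that follow it, and the next starting point all lie within $\|x_1-w^\star\|+\Delta$ of $w^\star$.*

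*Proof.* If $n\le2$, then $\Delta=0$. Otherwise, summing (3) over $j\ge3$ gives

$$\Delta\le\|g_2\|/a_2+\sum_{j=3}^na_j\|g_j\|.$$

Since $1/a_2+a_3<3$ and $a_j\le j$, this implies (6).

The first nonzero extrapolation does no harm, as in the analysis of alternated inertia [4, 5]. Indeed, if $n\ge2$, then $x_2=Tx_1$, and (5) gives

$$\begin{aligned}\|\hat x_3-w^\star\|^2&=(1+\theta_2)\|x_2-w^\star\|^2-\theta_2\|x_1-w^\star\|^2+\theta_2(1+\theta_2)\|x_2-x_1\|^2\\&\le\|x_1-w^\star\|^2.\end{aligned}$$

For $j\ge3$, passing from $x_j$ to $\hat x_{j+1}$ adds at most $\|x_j-x_{j-1}\|$ to the distance from $w^\star$. Applying $T$ adds nothing. Lemma 3 now gives the claim. □

### 3.2. Convergence Results

**Theorem 1.** *Suppose that Assumption 1 holds and $0<\eta<1$. Let $w^\star$ be a solution and $R=\|w_0-w^\star\|$. Algorithm 1 accepts at least one of any four consecutive iterations, and all iterates satisfy $\|w_k-w^\star\|\le10R/(1-\eta)^2$. Every accepted iteration satisfies*

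$$c_k\le R^2\min\Big\{4,\ \frac{524}{(1-\eta)^4\,k}\Big\}.\tag{7}$$

*Unless the method stops at a solution, $w_k$ converges to a solution, and $kc_k\to0$ along the accepted iterations.*

*Proof.* The first claim is in Lemma 3. Let epoch $\nu$ have length $n_\nu$ and first residual $C_\nu$, and let $\Delta_\nu$ be its quantity from Lemma 4. Put $L_\nu=\sum_{\nu'<\nu}(n_{\nu'}-2)_+$. By Lemma 3, $C_\nu$ is nonincreasing and $C_\nu\le\eta^{L_\nu}c_1$. By nonexpansiveness, $c_1\le4R^2$.

The integers $L_\nu+l$ with $1\le l\le n_\nu-2$ are distinct as $\nu$ and $l$ vary. Hence (6) gives

$$\sum_\nu\Delta_\nu\le2R\sum_{L\ge1}(L+2)\eta^{L/2}=2R\,\frac{\sqrt\eta\,(3-2\sqrt\eta)}{(1-\sqrt\eta)^2}\le\frac{9R}{(1-\eta)^2}.\tag{8}$$

With Lemma 4, this proves the distance bound.

Let $\delta_\nu$ be the distance from the starting point of epoch $\nu$ to $w^\star$, and let $D_\nu=\delta_\nu+\sum_{\nu'\ge\nu}\Delta_{\nu'}$. Then $D_2\le D_1\le10R/(1-\eta)^2$. For $\nu\ge2$ the starting point lies in the range of $T$. Thus (5) and Lemma 4 give $C_\nu\le\delta_\nu^2$ and

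$$\delta_{\nu+1}\le\sqrt{\delta_\nu^2-C_\nu}+\Delta_\nu.$$

It follows that $D_{\nu+1}^2\le D_\nu^2-C_\nu$. Summing, and adding $C_1\le4R^2$, we obtain

$$\sum_\nu C_\nu\le\frac{104R^2}{(1-\eta)^4}.\tag{9}$$

Suppose that iteration $k$ is step $j$ of epoch $\nu$, and put $L=L_\nu+j-1$. Then $c_k\le C_\nu$ and $c_k\le\eta^Lc_1$. Also

$$k\le\sum_{\nu'<\nu}(n_{\nu'}+3)+j\le5\nu+L.$$

Therefore

$$kc_k\le5\nu C_\nu+L\eta^Lc_1\le\frac{520R^2}{(1-\eta)^4}+\frac{4R^2}{1-\eta},$$

which proves (7).

Now let $k\to\infty$ through accepted iterations. We have $\nu c_k\to0$, because either $\nu$ stays bounded or $\{C_\nu\}$ is an infinite nonincreasing summable sequence. We also have $Lc_k\le L\eta^{L/2}\sqrt{c_1c_k}\to0$. Hence $kc_k\to0$.

Finally, the accepted iterates are bounded and satisfy $\|Tw_k-w_k\|^2\le c_k\to0$. They therefore have a cluster point $\bar w$ that is a solution. Apply the proof of Lemma 4 with $\bar w$ in place of $w^\star$. For accepted $k$ and all $k'>k$, it gives

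$$\|w_{k'}-\bar w\|\le\|w_k-\bar w\|+\sqrt{c_k}+\varrho_k.$$

Here $\varrho_k$ is the part of the series $\sum_\nu\Delta_\nu$ that comes from iterations $k,k+1,\dots$, and $\sqrt{c_k}$ covers the case in which $k$ is the second step of its epoch. By (8), $\varrho_k\to0$, so $w_k\to\bar w$. □

### 3.3. Comparison to Other Results

Plain ADMM satisfies $c_k\le R^2/(k-1)$ and $c_k=o(1/k)$; see [3, 6]. For Algorithm 1, Theorem 3 of [1] gives $c_k\to0$.

Iutzeler and Hendrickx [5, Theorem 8] use a similar test to safeguard an inertial method for averaged maps. They show that the residual vanishes, and that the iterates converge when the fixed point is unique. Buccini, Dell'Acqua and Donatelli [7] guard more general extrapolations of ADMM with a condition on the combined residual. We know of no earlier rate for Algorithm 1 on general convex problems.

Deducing convergence from summable perturbations is the standard quasi-Fejér argument [8], used for example in safeguarded Anderson acceleration [9]. Our estimate (8) relies on the triangle inequality and might seem wasteful. The next section shows that it has the right order.

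## 4. A Matching Lower Bound

### 4.1. Preliminary Results

We prescribe a trajectory and then fit a problem to it, as is done in performance estimation [10]. Let $E$ be a Euclidean space. A set $\Gamma\subset E\times E$ is *monotone* if $\langle g-g',x-x'\rangle\ge0$ for all $(x,g),(x',g')\in\Gamma$. Its Fitzpatrick function [11] is

$$F(u_1,u_2)=\sup_{(x,g)\in\Gamma}\ \langle u_1,g\rangle+\langle x,u_2\rangle-\langle x,g\rangle.$$

**Lemma 5.** *Let $\Gamma$ be bounded and monotone, with $(0,0)\in\Gamma$. Consider (1) with $u\in E\times E$, $v\in E$ and*

$$H=\tau F,\qquad G=0,\qquad A=I,\qquad Bv=-(v,0),\qquad b=0.$$

*Let $\iota(x)$ be the state with $v=x$ and $\lambda=\tau(0,x)$, so that $\|\iota(x)\|^2=2\tau\|x\|^2$. Then Assumption 1 holds, $w^\star=0$ is a solution, and*

$$T\iota(x+g)=\iota(x)\qquad\text{for all }(x,g)\in\Gamma.$$

*The function $H$ is Lipschitz, and the problem is a linear program if $\Gamma$ is finite.*

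*Proof.* Since $\Gamma$ is bounded, $F$ is finite, convex and Lipschitz. Both subproblems in (2) are strongly convex.

At a point $(x,g)\in\Gamma$, the affine function indexed by $(x',g')$ has the value $\langle x,g\rangle-\langle x-x',g-g'\rangle$. By monotonicity this is largest for $(x',g')=(x,g)$. Hence $(g,x)\in\partial F(x,g)$.

Put $\hat x=x+g$. The $u$-step from $\iota(\hat x)$ solves $(\hat x,\hat x)-u\in\partial F(u)$, so $u^+=(x,g)$. Then $v^+=x$ and $\lambda^+=\tau(0,\hat x-g)=\tau(0,x)$. Taking $x=g=0$ shows that $0$ is a solution. □

Small rotations are the standard slow examples for the proximal point method and for ADMM [12, 13]. The next lemma ends a trajectory in such a rotation.

Let $E=E'\times\mathbb C$, write $x=(x',z)$, and define the skew map $S(x',z)=(0,\mathrm i\phi z)$. Given a trajectory $x_0,\dots,x_{n+2}$ and an integer $N\ge1$, put

$$\bar g_k=g_k-Sx_k,\qquad x^{(l)}=\big(x'_{n+1},\,(1+\mathrm i\phi)^{-l}z_{n+1}\big),\qquad \mathcal Z=\{0,x_{n+2},x^{(0)},\dots,x^{(N)}\}.$$

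**Lemma 6.** *Let $\phi>0$ with $\phi^2\le\min\{1-\eta,1/N\}$. Suppose that $n\ge2$, that $x_2=0$, and that*

1. *$\|g_{k+1}\|^2<\eta\|g_k\|^2$ for $1\le k\le n$;*
2. *$\bar g_{n+1}=\bar g_{n+2}=0$ and $|z_{n+2}|\ge|z_{n+1}|>0$;*
3. *$\langle\bar g_j-\bar g_k,x_j-x_k\rangle\ge0$ and $\langle\bar g_j,x_j-x\rangle\ge0$ for $1\le j,k\le n$ and $x\in\mathcal Z$.*

*Then there is a linear program in $3\dim E$ variables, with a solution $w^\star$ and a starting state $w_0$, such that $T^2w_0=w^\star$ while Algorithm 1 satisfies*

$$c_k\ge\frac{\phi^2|z_{n+1}|^2}{\mathrm e\,\|x_0\|^2}\,\|w_0-w^\star\|^2\qquad(1\le k\le N).$$

*Proof.* Let $\Gamma$ consist of the pairs $(x_k,g_k)$ for $1\le k\le n$ and the pairs $(x,Sx)$ for $x\in\mathcal Z$. Since $S$ is skew, condition 3 says that $\Gamma$ is monotone. Apply Lemma 5 with $w_0=\iota(x_0)$. As $\hat x_2=x_1$, we have $T^2w_0=\iota(x_2)=0$.

By conditions 1 and 2, Algorithm 1 follows the trajectory, accepts iterations $1,\dots,n+1$, and rejects iteration $n+2$. It then returns to $\iota(x^{(0)})$.

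We have $x^{(l)}+Sx^{(l)}=x^{(l-1)}$. The next iteration therefore produces $\iota(x^{(1)})$, with residual $c_{n+1}/(1+\phi^2)$. It is accepted, and no momentum is added because $\alpha=1$. The following iteration reduces the residual only by the factor $1/(1+\phi^2)\ge\eta$. It is rejected, and the method returns to $\iota(x^{(1)})$. This pattern repeats.

Thus each of the first $N$ residuals is at least $2\tau\phi^2|z_{n+1}|^2(1+\phi^2)^{-N}$. The claim follows from $(1+\phi^2)^N\le\mathrm e$ and $\|w_0\|^2=2\tau\|x_0\|^2$. □

Algorithm 1 also passes through $w^\star$ at its second iteration. Its residual $c_2$ does not reveal this, and the momentum carries it away.

### 4.2. A Simple Example

**Proposition 1.** *Let $1/2\le\eta<1$, $N\ge1$ and $\tau>0$. There is a linear program in nine variables, with a solution $w^\star$ and a starting state $w_0\ne w^\star$, such that $T^2w_0=w^\star$ while Algorithm 1 satisfies*

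$$c_k\ge10^{-3}\min\{1-\eta,1/N\}\,\|w_0-w^\star\|^2\qquad(1\le k\le N).$$

*Proof.* Take $E'=R$, $n=2$, $\phi^2=\min\{1-\eta,1/N\}$ and $\xi=(1,1)$. Let $x_0=-3\xi$, $g_1=-2\xi$ and $g_2=-\xi$, so that $x_1=-\xi$ and $x_2=0$. The choices $g_3=Sx_3$ and $g_4=Sx_4$ give

$$z_3=\frac{\theta_2}{1+\mathrm i\phi},\qquad z_4=\frac{1+\theta_3}{1+\mathrm i\phi}\,z_3.$$

Since $\phi^2\le1/2$, conditions 1 and 2 of Lemma 6 hold.

Every $x=(x',z)\in\mathcal Z$ has $|z|\le x'\le1$. Hence

$$\langle\bar g_2,x_2-x\rangle=\langle\xi,x\rangle\ge0,\qquad\langle\bar g_1,x_1-x\rangle=4+2\langle\xi,x\rangle-\langle S\xi,x\rangle>0.$$

Also $\langle\bar g_1-\bar g_2,x_1-x_2\rangle=2$, so condition 3 holds. Finally, $\|x_0\|^2=18$ and $|z_3|^2/(18\mathrm e)\ge\theta_2^2/(27\mathrm e)>10^{-3}$. □

### 4.3. The Lower Bound

To gain the factor $(1-\eta)^{-4}$, we keep the forces at nearly constant length for about $(1-\eta)^{-1}$ iterations while the trajectory moves outward. Time is divided into blocks of geometrically growing length. In each block the force brings one coordinate to rest and sets the next one in motion. The braking is what makes the outward motion compatible with monotonicity.

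Let $q=11/10$ and let $K$ be a large absolute constant. Put $K_m=Kq^m$ and $Y_m=K_m/242$. Let $k_0=3$, and for $m\ge1$ let $k_m$ be the least $k$ with $t_k\ge K_m$. Define

$$I_0=\{3,\dots,k_1\},\qquad I_m=\{k_m+1,\dots,k_{m+1}\}\quad(m\ge1),\qquad\omega_m=\sum_{j\in I_m}a_jt_{j-1}.$$

Fix $M\ge2$, and put $n=k_{M+1}$ and $t=t_{n+2}$. For orthonormal vectors $e_{-1},e_0,\dots,e_{M+1}$, set

$$\xi=2K_1(2e_{-1}+e_0),\qquad h_0=2e_0-\beta_0e_1,\qquad h_m=\beta_me_m-e_{m+1}\quad(1\le m\le M),$$

where $\beta_1=q^{-2}$, $\beta_0=\beta_1\omega_1/\omega_0$, and $\beta_m=\omega_{m-1}/\omega_m$ for $m\ge2$.

Let $\{y_k\}$ be the trajectory from $y_0=-3\xi$ whose force is $-2\xi$ at step 1, $-\xi$ at step 2, $h_m$ on $I_m$ for $0\le m\le M$, and zero after step $n$. Thus $y_1=-\xi$ and $y_2=0$. Write $\Psi_m(k)=\langle h_m,y_k\rangle$.

**Lemma 7.** *If $K$ is large enough, then the following hold for all $M\ge2$ and $0\le m\le M$.*

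- *(a) $\Psi_m(j)\ge\Psi_m(k_{m+1})\ge Y_m/2$ for $k_m\le j\le k_{m+1}$.*
- *(b) $\Psi_m(k)$ is nonincreasing for $k\ge k_{m+1}$. If $m<M$, then $\Psi_m(k_{m+2})\le\Psi_m(k_{m+1})-Y_m$.*
- *(c) If $m\ge1$, then $\Psi_m-\Psi_{m-1}$ increases by at least $Y_m/2$ from $k_{m-1}$ to $k_m$, and again from $k_m$ to $k_{m+1}$.*
- *(d) $\Psi_m(k)=0$ if $m\ge2$ and $k\le k_{m-1}$. Also $\langle\xi,y_k\rangle\ge0$ for $k\ge2$.*
- *(e) $1\le\|h_m\|^2\le4.5$ and $\sum_{l<M}(\|h_{l+1}\|^2-\|h_l\|^2)_+\le10^{-5}$.*
- *(f) $t_j\le300Y_m$ for $j\in I_m$, and $k_{l+1}\le3k_l$ for all $l\ge1$. Moreover,*

$$t\le300Y_{M-1},\qquad\omega_{M-1}\ge\frac{t^2}{20},\qquad\sum_{j\in I_{M-1}}a_j\Big(1-\frac{t_{j-1}}{t_{n+1}}\Big)\ge\frac t{300}.$$

*Proof.* See Appendix A. □

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. For all $1/2\le\eta<1$, $N\ge1$ and $\tau>0$, there is a linear program in $O(\log\frac1{1-\eta})$ variables, with a solution $w^\star$ and a starting state $w_0$ at distance $R>0$ from it, such that $T^2w_0=w^\star$ while Algorithm 1 satisfies*

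$$c_k\ge\kappa R^2\min\Big\{1,\ \frac1{(1-\eta)^4N}\Big\}\qquad(1\le k\le N).$$

*Proof.* Fix $K$ as in Lemma 7. Proposition 1 covers any range $1/2\le\eta\le\eta_0$ with $\eta_0<1$ an absolute constant. We may therefore assume that $1-\eta$ is sufficiently small.

Let $M\ge2$ be the largest integer with $n=k_{M+1}\le10^{-5}/(1-\eta)$. Then $M=O(\log\frac1{1-\eta})$. By (f), $n\ge10^{-6}/(1-\eta)$, and so

$$t\ge n^2/4\ge10^{-13}(1-\eta)^{-2}.\tag{10}$$

Choose $\phi=\min\{10^{-4}/t,\ N^{-1/2}\}$. For small $1-\eta$, (10) gives $\phi^2\le1-\eta$.

We apply Lemma 6 to a trajectory $x_k=(y_k,s_k,z_k)$, where $s_k\in R$ and $z_k\in\mathbb C$ start from zero. The coordinate $z$ will be pushed far out. The force on $s$ will be tuned so that every test is passed.

*Step 1: The plane.* Let $\gamma=10^{-3}$. Put $f_k=-\gamma$ for $k\in I_{M-1}$ and $f_k=0$ otherwise. The force on $z$ is $p_k=f_k+\mathrm i\phi z_k$, which means that $z_k=(\hat z_k-f_k)/(1+\mathrm i\phi)$.

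By (4), the number $Z=\max_{k\le n+2}|z_k|$ satisfies $Z\le t(\gamma+\phi Z)$. Thus, for $k\le n+2$,

$$|z_k|\le2\gamma t,\qquad|\phi z_k|\le2\cdot10^{-4}\gamma,\qquad|p_k|\le2\gamma.\tag{11}$$

By (4) and (f), $z_{n+1}$ is a real number of size at least $\gamma t/300$, and positive, plus an error of modulus at most $2\cdot10^{-4}\gamma t$. By (3), $z_{n+2}-z_{n+1}$ is a positive multiple of $\gamma\omega_{M-1}+\varepsilon$, where $|\varepsilon|\le2\cdot10^{-4}\gamma t^2$ and $\omega_{M-1}\ge t^2/20$. Both numbers therefore have argument in $(-\pi/4,\pi/4)$, and

$$|z_{n+2}|>|z_{n+1}|\ge\gamma t/400.\tag{12}$$

By (3), $\sum_k|z_k-z_{k-1}|\le\sum_ja_j|p_j|\le2\gamma t$. Hence $p_k$ has total variation at most $3\gamma$, and $|p_k|^2$ has total variation at most $12\gamma^2$.

*Step 2: Passing the tests.* Let $Q_k=\|h_m\|^2+|p_k|^2$ for $k\in I_m$, $m\le M$, and let $Q_{n+1}=|p_{n+1}|^2$. The force on $s$ is $\epsilon_k\ge0$, where

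$$\epsilon_k^2=\sum_{j=k}^n\Big[(Q_{j+1}-Q_j)_++\frac{10^{-4}}n\Big]\qquad(3\le k\le n),$$

and $\epsilon_k=0$ otherwise. By (e) and Step 1, $\epsilon_k^2\le2\cdot10^{-4}$.

For $3\le k\le n$, the total force satisfies $\|g_k\|^2=Q_k+\epsilon_k^2\le5$ and

$$\|g_k\|^2-\|g_{k+1}\|^2\ge10^{-4}/n\ge10(1-\eta)>(1-\eta)\|g_k\|^2.$$

Also $\|g_2\|^2=\|g_1\|^2/4$ and $\|g_3\|^2\le5<\|g_2\|^2/2$. This proves condition 1 of Lemma 6. Condition 2 follows from (12).

*Step 3: Monotonicity.* For $k\in I_m$ we have $\bar g_k=(h_m,\epsilon_k,f_k)$. Each inner product in condition 3 is a sum of a $y$-term, an $s$-term and a $z$-term. We first treat indices $j,k\ge3$, using two observations.

- The sequences $\epsilon_k$ and $s_k$ are nonincreasing for $k\ge3$. So the $s$-term is nonnegative, except possibly in a comparison with the point $0\in\mathcal Z$.
- The $z$-term vanishes unless exactly one of the indices lies in $I_{M-1}$. By (11) and (f), its modulus is then at most $4\gamma^2t\le Y_{M-1}/100$.

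*Indices in the same block.* The $y$-term and the $z$-term vanish.

*Indices $j\in I_l$ and $k\in I_m$ with $m\ge l+2$.* By (a), (b) and (d), the $y$-term is

$$[\Psi_m(k)-\Psi_m(j)]+[\Psi_l(j)-\Psi_l(k)]\ge Y_m/2.$$

This dominates the $z$-term, which can be nonzero only if $m\ge M-1$.

*Indices $j\in I_{m-1}$ and $k\in I_m$.* Put $h=(h_m-h_{m-1},0,f_k-f_j)$ and $\Theta(i)=\langle h,x_i\rangle$. The $y$-term and the $z$-term add up to $\Theta(k)-\Theta(j)$. By (c) and the bound on the $z$-term,

$$\Theta(k_{m-1})\le\Theta(k_m)\le\Theta(k_{m+1}).$$

Since $\langle h_m,h_{m-1}\rangle\le0$, (e) and (11) show that $\langle h,g_i\rangle$ is positive on $I_m$ and negative on $I_{m-1}$. The endpoint principle, applied to $h$ and to $-h$, gives $\Theta(j)\le\Theta(k_m)\le\Theta(k)$.

*An index $j\in I_m$ and a nonzero point of $\mathcal Z$.* The $y$-term is $\Psi_m(j)-\Psi_m(k)$ with $k\in\{n+1,n+2\}$. By (a) and (b), it is nonnegative, and it is at least $Y_{M-1}$ when $m=M-1$. That is the only case with a $z$-term.

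*An index $j\in I_m$ and the point $0$.* By (4) and (f), $\epsilon_js_j\ge-2\cdot10^{-4}t_j\ge-0.06Y_m$. Hence

$$\langle\bar g_j,x_j\rangle\ge(0.5-0.06-0.01)Y_m>0.$$

It remains to treat the indices 1 and 2. Identifying $\xi$ with $(\xi,0,0)$, we have $(x_1,\bar g_1)=(-\xi,-2\xi)$ and $(x_2,\bar g_2)=(0,-\xi)$. These two pairs give the inner product $\|\xi\|^2$.

Let $(x,\bar g)$ be either $(x_k,\bar g_k)$ with $3\le k\le n$, or $(x,0)$ with $x\in\mathcal Z$. We have just shown that $\langle\bar g,x\rangle\ge0$. We also have $\langle\xi,x\rangle\ge0$ by (d), and $\langle\xi,\bar g\rangle\ge0$ by the definition of $h_m$. Thus

$$\langle\bar g+\xi,x\rangle\ge0,\qquad\langle\bar g+2\xi,x+\xi\rangle\ge0.$$

This completes condition 3.

*Step 4: Conclusion.* The number $\|x_0\|^2=180K_1^2$ is an absolute constant. By Lemma 6 and (12), $c_k/R^2$ is at least an absolute constant times

$$\phi^2t^2=\min\{10^{-8},\ t^2/N\}.$$

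The theorem follows from (10). □

The constant $\kappa$ from this proof is extremely small. Theorem 2 identifies the growth of the worst case as $\eta\to1$, but gives no useful numerical bound at $\eta=0.999$. For that value, Proposition 1 is the informative statement.

## 5. Failure of the Monotone Restart Rule

With $\eta=1$, the test asks only that the residual decrease. The next example shows that this does not suffice, even when the iterates stay bounded. The use of a cycle through roots of unity is borrowed from work on the heavy-ball method [14].

**Theorem 3.** *Let $\eta=1$ and $\tau>0$. There is an instance of (1) satisfying Assumption 1, with $H$ Lipschitz on $R^6$ and $G=0$ on $R^3$, and a starting state, for which Algorithm 1 accepts every iteration and $c_k$ decreases strictly to a positive limit. The iterates are bounded and have six cluster points.*

*Proof.* We construct a trajectory $x_k=(s_k,z_k)$ in $R\times\mathbb C$. Let $\zeta=\mathrm e^{\mathrm i\pi/3}$ and $\rho_k=1+4/a_k$. Prescribe $z_0=0$ and $z_k=\rho_k\zeta^k$ for $k\ge1$, and let $p_k=\hat z_k-z_k$ be the corresponding forces. For $k\ge3$ we have $p_k=\mu_k\zeta^k$, where

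$$\mu_k=(1+\theta_{k-1})\rho_{k-1}\zeta^{-1}-\theta_{k-1}\rho_{k-2}\zeta^{-2}-\rho_k.$$

Put $\sigma=1/a_k$. Then $1/a_{k-1}=\sigma/\sqrt{1-\sigma}$ and $\theta_{k-1}=\sqrt{1-\sigma}-\sigma$. So $\mu_k=\mu(\sigma)$ for one function $\mu$ that is analytic near zero. Since $\zeta^{-1}-\zeta^{-2}=1$,

$$\mu(\sigma)=\zeta^{-1}+\big(4\zeta^{-1}-\tfrac32\big)\sigma+O(\sigma^2).$$

The derivatives of $\operatorname{Re}\mu$ and $|\mu|^2$ at zero are $1/2$ and $13/2$. Hence, for large $k$, $\operatorname{Re}\mu_k$ decreases strictly to $1/2$ and $|p_k|$ decreases strictly to $1$.

If $j\equiv k\pmod 6$, then

$$\langle p_j-p_k,z_j-z_k\rangle=(\operatorname{Re}\mu_j-\operatorname{Re}\mu_k)(\rho_j-\rho_k),$$

which is nonnegative for large $j$ and $k$. Otherwise this inner product is $\frac12|\zeta^j-\zeta^k|^2+o(1)\ge\frac12+o(1)$ as $j,k\to\infty$. Also $\langle p_k,z_k\rangle\to1/2$. So there is a $J$ such that the pairs $(z_k,p_k)$ with $k\ge J$, together with $(0,0)$, form a monotone set, and $|p_k|$ is strictly decreasing for $k\ge J$.

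The coordinate $s$ repairs the earlier steps. Give it the forces $\epsilon_k=\Lambda(J+1-k)_+$ and the starting value $s_0=1+\sum_ja_j\epsilon_j$. By Lemma 1, $s_k\ge1$ and $s_k-s_{k+1}\ge\epsilon_{k+1}$. Its contribution to every monotonicity inequality is therefore nonnegative. For $j<J$ and $k>j$,

$$(\epsilon_j-\epsilon_k)(s_j-s_k)\ge\Lambda^2,\qquad\epsilon_js_j\ge\Lambda,\qquad\epsilon_j^2-\epsilon_{j+1}^2\ge\Lambda^2.$$

The sequences $z_k$ and $p_k$ are bounded and do not depend on $\Lambda$. Put $g_k=(\epsilon_k,p_k)$. For large $\Lambda$, the set $\Gamma=\{(x_k,g_k):k\ge1\}\cup\{(0,0)\}$ is then bounded and monotone, and $\|g_k\|$ decreases strictly to 1.

By Lemma 5, Algorithm 1 started at $\iota(x_0)$ accepts every iteration, with $w_k=\iota(x_k)$ and $c_k\downarrow2\tau$. The sequence $s_k$ converges, while $z_k$ accumulates at the sixth roots of unity. □

## 6. Relation To Other Methods

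Theorem 1 may suggest choosing a small $\eta$, but this switches off the momentum on slow problems. Consider the scalar problem with $H(u)=u^2/(2\sigma)$, $G(v)=v^2/(2\sigma)$, $A=B=\tau=1$ and $b=0$, started with $v_0=\sigma\lambda_0\ne0$. Here $T$ multiplies the state by $(1+\sigma^2)/(1+\sigma)^2$. If $0<\sigma\le(1-\eta)/4$, the square of this factor is at least $\eta$. Algorithm 1 then rejects every second iteration and is plain ADMM at half speed.

For $\sigma=1/N\le(1-\eta)/4$, the dual gap $\sigma\lambda_N^2$ is therefore at least $\mathrm e^{-4}\lambda_0^2/N$. This problem satisfies the hypotheses of the $O(1/k^2)$ bound for the method without restart [1, Theorem 2], so restarting forfeits that bound. Using momentum on such problems requires $\eta$ near 1, and Theorem 2 gives the worst-case cost of that choice.

It is known that unguarded momentum can be harmful outside smooth minimization. The classical unconditional guarantee for the inertial proximal point method keeps the momentum below $1/3$ [15]. Poon and Liang [16] explain the failures of inertial ADMM by its spiraling trajectories. Theorems 2 and 3 show that harm can also occur while the residual decreases at every accepted step. They do not address the restart rules of [17], which monitor function values or gradients in smooth minimization.

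Finally, for general convex problems, the methods based on anchoring or on a correction term reduce the squared residual at the rate $O(R^2/k^2)$; see [18, 13]. Theorem 2 shows that no fixed $\eta\in[1/2,1)$ gives Algorithm 1 this rate.

## Appendix A. Proof of Lemma 7

For quantities attached to block $m$, write $X\simeq X'$ if $X/X'=1+O(K_m^{-1/2})$ with an absolute implied constant. All numerical inequalities below hold once $K$ is large, uniformly in $m$ and $M$.

Since $t_j-t_{j-1}=a_j=\sqrt{t_j}$, we have $t_{k_m}\simeq K_m$ for $m\ge1$. Sums over $I_m$ with weights $a_j$ are Riemann sums of mesh $O(\sqrt{K_m})$. Comparison with integrals over $[K_m,qK_m]$ gives, for $m\ge1$,

$$\omega_m\simeq\frac{q^2-1}2K_m^2,\qquad\sum_{j\in I_m}a_j\Big(1-\frac{t_{j-1}}{t_{k_{m+1}}}\Big)\simeq Y_{m+1},\qquad\sum_{j\in I_m}a_j\Big(\frac{t_{j-1}}{t_{k_m}}-1\Big)\simeq q^2Y_m.\tag{13}$$

Comparison with integrals over $[0,K_1]$ gives

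$$\omega_0\simeq\frac{K_1^2}2,\qquad\sum_{j\in I_0}a_j\Big(1-\frac{t_{j-1}}{t_{k_1}}\Big)\simeq\frac{K_1}2.\tag{14}$$

*Parts (e) and (f).* By (13) and (14), $\beta_0\simeq1-q^{-2}$ and $\beta_m\simeq q^{-2}$ for $m\ge1$. Since $\|h_0\|>\|h_1\|$ and $\sum_mK_m^{-1/2}=O(K^{-1/2})$, part (e) follows.

For (f), note that

$$t_{k_{m+1}}\simeq266.2\,Y_m,\qquad t\simeq q^2K_{M-1}=292.82\,Y_{M-1},\qquad\omega_{M-1}\simeq0.105\,q^{-4}t^2.$$

The sum in (f) is at least the middle sum in (13) for $m=M-1$, which exceeds $Y_{M-1}\ge t/300$. Finally, $k_{l+1}\le2a_{k_{l+1}}\le3a_{k_l}\le3k_l$ for $l\ge1$.

*Coordinates $m\ge1$.* Write $y^m_k=\langle e_m,y_k\rangle$. This coordinate is zero before block $I_{m-1}$, which proves the first claim of (d). The quantity $-\langle e_m,P_k\rangle$ rises from zero on $I_{m-1}$. If $m\le M$, it then falls on $I_m$, and the choice of the $\beta$'s makes it return exactly to zero at $k_{m+1}$.

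By (3), $y^m_k$ is therefore nondecreasing, and for $m\le M$ it is constant for $k\ge k_{m+1}$. By (4), (13) and (14),

$$y^m_{k_m}\simeq Y_m\quad(2\le m\le M+1),\qquad y^1_{k_1}\simeq\beta_0K_1/2>20Y_1.$$

For $k\in I_m$ and $1\le m\le M$, we have $-\langle e_m,P_k\rangle=\beta_m\sum_{j\in I_m,\,j>k}a_jt_{j-1}$. Summing (3) over $I_m$ gives

$$y^m_{k_{m+1}}-y^m_{k_m}=\beta_m\sum_{j\in I_m}a_j\Big(\frac{t_{j-1}}{t_{k_m}}-1\Big)\simeq Y_m.$$

*Parts (a) and (b) for $m\ge1$.* Here $\Psi_m=\beta_my^m-y^{m+1}$. Since $q^{-2}=0.826\ldots$ and $q-q^{-2}=0.273\ldots$, the estimates above give

$$\Psi_m(k_m)\ge0.82\,Y_m,\qquad0\le\Psi_m(k_m)-\Psi_m(k_{m+1})\le0.28\,Y_m.\tag{15}$$

The endpoint principle now yields (a). After $k_{m+1}$, the coordinate $y^m$ is constant and $y^{m+1}$ is nondecreasing. If $m<M$, the latter grows on $I_{m+1}$ by an amount $\simeq qY_m$. This proves (b).

*Block $0$.* Put $\chi_k=a_2-1-a_2/t_k$. For $k\ge3$, this sequence increases from $0.2817\ldots$ to the limit $0.618\ldots$. By (4), for $k\ge2$,

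$$y_k^{-1}=4K_1\chi_k,\qquad y^0_k=2K_1\chi_k-2\sum_{j\in I_0,\ j\le k}a_j\Big(1-\frac{t_{j-1}}{t_k}\Big),$$

where the superscripts again denote coordinates. For $k\ge3$ we get $2y_k^{-1}+y_k^0\ge2.8K_1-2t_{k_1}>0$. As $y_2=0$, this completes (d).

Next, $\Psi_0=2y^0-\beta_0y^1$, so (14) gives

$$\Psi_0(3)\ge1.1K_1,\qquad0.45K_1\le\Psi_0(k_1)\le0.46K_1.$$

The endpoint principle yields (a) for $m=0$.

For $k\ge k_1$ we have $\langle e_0,P_k\rangle=2\omega_0-2a_2K_1\simeq K_1^2$. By (3), $y^0_k$ decreases from then on, and it falls on $I_1$ by an amount $\simeq(1-1/q)K_1$, which exceeds $Y_0$. Since $y^1$ is nondecreasing, (b) holds for $m=0$.

*Part (c).* We have $\Psi_m(k_{m-1})=0$ for $m\ge2$, and $\Psi_1(3)=\beta_0\beta_1<1$. By (15), $\Psi_m$ gains at least $0.8Y_m$ from $k_{m-1}$ to $k_m$, while $\Psi_{m-1}(k_m)\le\Psi_{m-1}(k_{m-1})$ by (a).

From $k_m$ to $k_{m+1}$, $\Psi_m$ loses at most $0.28Y_m$ by (15), while $\Psi_{m-1}$ loses at least $Y_{m-1}>0.9Y_m$ by (b). Both increments of $\Psi_m-\Psi_{m-1}$ therefore exceed $Y_m/2$. □
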